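# How Many Samples Does Exponential Weights Need? A Critical Learning Rate for Exp-concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha$-exp-concave losses on a convex body, Exponential Weights (EW) has logarithmic regret when it plays its posterior mean. We ask what happens when it plays the average of $k$ posterior samples instead. For Lipschitz losses the answer is a sharp transition at the learning rate $\eta=\alpha(1-1/k)$. Below this value, a Gaussian prior gives regret $O(d\ln T)$. Above it, every prior has polynomial regret, already in dimension three. In dimension $O(\ln T)$ the regret is at least of order $T^{1/2-\varepsilon}$, and the exponent $1/2$ is optimal. In particular, no prior and no constant learning rate make a single sample sufficient, and the same lower bounds apply to Follow-the-Regularized-Leader with any regularizer. At the standard rate $\eta=\alpha$, EW with the uniform prior can need $T^{1-\varepsilon}$ samples per round. At $\eta=\alpha/7$ two samples suffice, with high probability and without any bound on the losses or their gradients. This covers universal portfolios.

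## 1. Introduction

*Exponential Weights* (EW) (Vovk, 1990; Littlestone and Warmuth, 1994) maintains a distribution over actions, which must be turned into a single action in every round. The usual choice is the mean. For $\alpha$-exp-concave losses on a convex body in $\mathbb R^d$, the mean of EW with the uniform prior and learning rate $\alpha$ has regret $O(\frac d\alpha\ln T)$ (Cover, 1991; Hazan et al., 2007). This mean is rarely available in closed form, so implementations estimate it from many samples.

Van der Hoeven, Van Erven and Kotłowski (2018) show that many online algorithms are means of EW distributions. They point out that this view offers a second option, which is to play a sample, and they use it for linear bandits. For a linear loss, a sample and the mean have the same expected loss. For the curved losses treated elsewhere in their paper they do not. This raises the question of how many samples must be averaged to keep the logarithmic regret of the mean.

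We find that the number of samples $k$ and the learning rate $\eta$ have to be chosen together. For Lipschitz losses the boundary is
$$\eta=\alpha\Big(1-\frac1k\Big).$$
Below it, the regret is logarithmic for a Gaussian prior conditioned on the domain (Section 3.1). At a smaller learning rate, two samples suffice even for unbounded losses (Section 3.2).

Our main result is that above the boundary the regret is polynomial, whatever the prior (Section 4). For $k=1$ this rules out every constant learning rate. For $k=\infty$ it shows that the familiar condition $\eta\le\alpha$ cannot be relaxed by any constant factor, even on a convex domain with a freely chosen prior. The standard choice $\eta=\alpha$ lies above the boundary for every finite $k$, and we show that it can require almost $T$ samples per round (Section 4.3). The lower bound also extends to all regularized leaders (Section 4.4).

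**Related Work.** Sampling implementations of continuous EW go back to Blum and Kalai (1999) and Kalai and Vempala (2002), who approximate Cover's portfolio with a number of samples that grows polynomially in $T$. The same holds for the recent implementation of EW for logistic regression by Di Gennaro et al. (2026), whose improper predictor falls outside our setting. Narayanan and Rakhlin (2017) play a single approximate sample and obtain regret of order $\sqrt T$, up to logarithms, for convex losses.

The idea that averaging two samples produces a negative variance term is not ours. Dalalyan (2020, Section 3.3) uses it in fixed-design regression. Saad and Blanchard (2023), the closest earlier work, use it to obtain constant regret for finitely many experts with bounded exp-concave losses. Their learning rate tends to zero as the range of the losses grows. Our upper bounds remove the dependence on the range and, for Lipschitz losses, reach the exact threshold.

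For finitely many experts it is classical that following one expert per round costs $\sqrt T$, and large learning rates are known to harm aggregation (Lecué and Mendelson, 2013). These results rely on the class being nonconvex. On a convex domain the known results point the other way. Regularized empirical risk minimization has fast rates for i.i.d. exp-concave losses (Koren and Levy, 2015; Mehta, 2017), and Follow-the-Leader has logarithmic regret on quadratic surrogates (Hazan et al., 2007). We know of no earlier polynomial lower bound for sampled EW in this setting.

Our construction hides losses under a maximum, a device familiar from Feldman (2016), and its recursion resembles the cube of Klee and Minty (1972). Concave potentials were used to lower-bound the regret of regularized leaders on linear losses by Gofer and Mansour (2016).

## 2. Exponential Weights with $k$ Samples

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $D$. The losses $f_t:\mathcal W\to(-\infty,\infty]$ are fixed in advance, finite on the interior, and *$\alpha$-exp-concave*, meaning that $e^{-\alpha f_t}$ is concave. With $L_t=\sum_{s\le t}f_s$, the regret is
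$$\mathcal R_T=\sum_{t=1}^Tf_t(w_t)-\inf_{\mathcal W}L_T .$$
We study the algorithm in Figure 1. Replacing $(f_t,\eta)$ by $(\alpha f_t,\eta/\alpha)$ leaves it unchanged, so all proofs take $\alpha=1$.

> **Input:** a prior $P_1$ on $\mathcal W$, a learning rate $\eta>0$, and $k\in\{1,2,\ldots,\infty\}$.
>
> In round $t$, play the average $w_t$ of $k$ independent samples from $P_t$. For $k=\infty$, play the mean of $P_t$.
>
> Then update $\mathrm dP_{t+1}\propto e^{-\eta f_t}\,\mathrm dP_t$.

*Figure 1: Exponential Weights with $k$ samples.*

Define the *mix loss*, the *mix-regret* and the expected *mixability gap* by
$$m_t=-\tfrac1\eta\ln\mathbb E_{P_t}[e^{-\eta f_t}],\qquad S_t=\sum_{s\le t}m_s-\inf L_t,\qquad \Delta_t=\mathbb E[f_t(w_t)]-m_t .$$
Then
$$\mathbb E[\mathcal R_T]=S_T+\sum_{t=1}^T\Delta_t. \tag{1}$$
The mix-regret does not depend on $k$. It has the following standard properties, proved in Appendix A.

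**Lemma 1 (Mix-Regret).**

*(i) For any prior, $S_t\ge0$, and for all $\lambda>0$,*
$$P_{t+1}(L_t>\inf L_t+\lambda)\le\min\{S_t/\lambda,\ e^{-\eta(\lambda-S_t)}\}.$$

*(ii) If $P_1$ is at least $e^{-A}$ times the uniform distribution on $\mathcal W$, then*
$$S_T\le\tfrac1\eta\Big(d\ln\big(1+\tfrac{\eta T}{\alpha d}\big)+d+A\Big).$$

We abbreviate $B_T=d\ln(1+T/d)+d$. For a single sample and a bounded loss, the gap is
$$\delta_t:=\mathbb E_{P_t}[f_t]-m_t=\eta\int_0^1(1-s)\operatorname{Var}_{P_{t,s}}(f_t)\,\mathrm ds,\qquad \mathrm dP_{t,s}\propto e^{-s\eta f_t}\,\mathrm dP_t. \tag{2}$$

The threshold can be guessed from (2). If $f_t$ has small variance $v_t$ under $P_t$, then $\delta_t\approx\eta v_t/2$. Averaging $k$ samples gains about $\alpha(1-1/k)v_t/2$ when $e^{-\alpha f_t}$ is affine, and at least as much otherwise. This heuristic explains the sign of $\Delta_t$, but a positive sign does no harm unless $\sum_tv_t$ can be large. Every loss with positive variance adds curvature to $L_t$, and for the quadratic surrogates of Online Newton Step this keeps the sum logarithmic. The main work in Section 4 is to avoid that effect.

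## 3. Small Learning Rates

### 3.1 Lipschitz Losses: Gaussian Prior

We use a Gaussian prior conditioned on $\mathcal W$, a choice suggested for sampling by Van der Hoeven et al. (2018, Section 7).

**Theorem 2 (Below the Threshold).** *Suppose the losses are $G$-Lipschitz, $k\ge2$, and $\eta=\alpha(1-1/k-\gamma)>0$ with $\gamma\ge0$. Let $P_1$ be $\mathcal N(w_0,\sigma^2I)$ conditioned on $\mathcal W$, where $w_0\in\mathcal W$, $\sigma=\kappa/(\alpha G)$ and $0<\kappa\le1/10$. Then*
$$\mathbb E[\mathcal R_T]\le\frac1\eta\Big(B_T+\frac{(\alpha GD)^2}{2\kappa^2}\Big)+\frac{T\kappa^2}{\alpha}\max\{3\kappa-\gamma,0\}.$$
*In particular, if $\gamma>0$, then $\kappa=\gamma/10$ gives*
$$\mathbb E[\mathcal R_T]\le\frac1\eta\Big(B_T+\frac{50(\alpha GD)^2}{\gamma^2}\Big).$$

Exactly at the threshold, $\kappa=T^{-1/5}/10$ gives regret $O(d\ln T+T^{2/5})$.

The proof is in Appendix B.1. It uses the following inequality of Brascamp and Lieb (1976). If $P$ has density $e^{-U}$ on $\mathcal W$ and $U(w)-\|w\|_2^2/(2\sigma^2)$ is convex, then for Lipschitz $F$,
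$$\operatorname{Var}_P(F)\le\sigma^2\,\mathbb E_P\|\nabla F\|_2^2. \tag{3}$$

The same family of priors gives a bound for all $k$ and $\eta$. By Jensen's inequality, (2) and (3), we have $\Delta_t\le\delta_t\le\eta\sigma^2G^2/2$. Choosing $\eta\sigma^2=D/(G\sqrt T)$ therefore yields
$$\mathbb E[\mathcal R_T]\le GD\sqrt T+\frac d\eta\Big(1+\ln\big(1+\tfrac{\eta T}{\alpha d}\big)\Big). \tag{4}$$

### 3.2 Unbounded Losses: Uniform Prior

For unbounded losses, all $k$ samples may land where the loss is huge. Log-concavity of the posterior makes this rare enough.

**Theorem 3 (Two Samples Suffice).** *Let $P_1$ be uniform, $\eta=\alpha/7$ and $k\ge2$. For any $\alpha$-exp-concave losses, $\mathbb E[\mathcal R_T]\le7B_T/\alpha$. Moreover, with probability at least $1-\beta$,*
$$\mathcal R_T\le\frac7\alpha\Big(B_T+\ln\frac1\beta\Big)\qquad\text{for all }T.$$

The theorem rests on a moment inequality, proved in Appendix B.2.

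**Lemma 4 (Midpoint Inequality).** *Let $X,X'$ be i.i.d. positive random variables such that $x\mapsto\Pr(X>x)$ is log-concave on $[0,\infty)$. Then*
$$\mathbb E\Big[\Big(\frac{X+X'}2\Big)^{-1/7}\Big]\ \mathbb E\big[X^{1/7}\big]\le1 .$$

**Proof of Theorem 3.** Let $X=e^{-f_t(w)}$ with $w\sim P_t$. The density of $P_t$ is log-concave, so
$$P_t(sA+(1-s)A')\ge P_t(A)^sP_t(A')^{1-s}$$
for convex sets $A,A'$ and $s\in(0,1)$ (Prékopa, 1973). Applied to the superlevel sets of the concave function $e^{-f_t}$, this shows that $X$ satisfies the hypothesis of Lemma 4.

By concavity, $e^{-f_t(w_t)}$ is at least the average $\bar X$ of $k$ independent copies of $X$, with $\bar X=\mathbb EX$ for $k=\infty$. This $\bar X$ is an average of midpoints of pairs, and $x^{-1/7}$ is convex. Lemma 4 therefore gives
$$\mathbb E\big[e^{(f_t(w_t)-m_t)/7}\big]\le1.$$
Thus $\Delta_t\le0$, and $\exp\big(\frac17\sum_{s\le t}(f_s(w_s)-m_s)\big)$ is a nonnegative supermartingale. By Ville's inequality, it ever exceeds $1/\beta$ with probability at most $\beta$. Lemma 1(ii) completes the proof. ∎

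**Example 1 (Universal Portfolios).** Let $\mathcal W$ be the simplex of portfolios on $d+1$ assets, and let $f_t(w)=-\ln\langle w,x_t\rangle$ for arbitrary nonzero $x_t\ge0$. Draw two portfolios with density proportional to the seventh root of their past wealth, and invest half the capital in each. The regret is at most $7(B_T+\ln\frac1\beta)$ with probability $1-\beta$. If the joint law of all samples is only within total variation distance $\varepsilon$ of the exact one, the probability drops by at most $\varepsilon$.

## 4. Large Learning Rates

Let $\mathcal F$ be the class of $1$-exp-concave, $1$-Lipschitz losses with values in $[-1,1]$. For given $\mathcal W$, $P_1$, $\eta$ and $k$, let $\mathcal R_T^*$ be the supremum of $\mathbb E[\mathcal R_T]$ over sequences from $\mathcal F$. Write $\Sigma_b=\{x\in[0,1]^b:\sum_ix_i\le1\}$ and
$$\mathcal W_{m,b}=(\Sigma_b)^m\times[-1,1].$$
This domain has dimension $mb+1$ and diameter $\sqrt{2m+4}$.

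**Theorem 5 (Above the Threshold).** *For each $\gamma\in(0,\frac12]$ there are $c,C>0$, depending only on $\gamma$, such that the following holds for every prior and all $k,\eta$ with*
$$1-1/k\le(1-\gamma)\eta. \tag{5}$$

*(a) On $\mathcal W_{m,b}$ with $m\ge1$ and $b\ge2$, we have $\mathcal R_T^*\ge c\,b^m-1$ for all $T\ge Cm3^mb^{2m}$.*

*(b) On $[0,1]^2\times[-1,1]$, we have $\mathcal R_T^*\ge c\,T^{1/8}-1$ for all $T\ge C$.*

The prior and the learning rate may depend on $T$. For $k=1$, condition (5) holds for every $\eta>0$. Part (a) has two useful special cases.

- Fix $\varepsilon>0$ and $b\ge6^{1/\varepsilon}$, so that $m3^m\le b^{\varepsilon m}$, and take $m$ as large as $T$ permits. Then $d=O(\ln T)$ and $\mathcal R_T^*=\Omega(T^{1/2-\varepsilon})$. Below the threshold, Theorem 2 gives $O(\ln^2T)$ on the same domain.
- Fix $m\ge2$ and take $b$ as large as $T$ permits. Then $d=O(T^{1/(2m)})$ and $\mathcal R_T^*=\Omega(\sqrt T)$. For fixed $\eta$ this matches (4), so the best prior has regret $\Theta(\sqrt T)$.

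### 4.1 Reduction to Traps

If an algorithm has small regret, its posterior must concentrate near the minimizers of $L_t$. This lets us replace the unknown prior by a geometric condition on the losses.

Fix $a=\gamma/20$ and $0<\rho\le a$, and let $\phi(s)=-\ln(1-s)$. On $[-a,a]$ we have $\frac34\le\phi'\le\frac32$.

An *entry* is a pair $(h,\ell)$ of functions on $\mathcal W$, where $h$ is convex and $2a$-Lipschitz, $\ell$ is affine, and $-a\le\ell\le h\le a$. We write $\ell$ for the entry $(\ell,\ell)$. For $u\in[0,1]$ the loss $u\,\phi\circ h$ belongs to $\mathcal F$, because $(1-h)^u$ is concave.

A *script* is a list of entries $(h_t,\ell_t)_{t\le\tau}$ in which $N$ disjoint runs are marked as *tests*. Each test repeats a single entry with $|\ell|\le\rho$. Given weights $u\in[0,1]^N$, the script defines the losses $f_t=\phi\circ h_t$, except that the first loss of the $j$-th test is multiplied by $u_j$.

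**Definition 6 (Trap).** Let $K_t=\{w\in\mathcal W:L_t(w)\le\min L_t+\lambda\}$. A script is a *$\lambda$-trap* if, for all weights $u$:

- **(T1)** $h_t=\ell_t$ on $K_{t-1}$, for every $t$.
- **(T2)** If a test with entry $(h,\ell)$ occupies rounds $s+1,\ldots,t$, then $h\ge\rho/2$ on $K_s$ and $h\le-\rho/2$ on $K_t$.

Condition (T1) makes exp-concavity tight where the posterior lives. Condition (T2) forces the posterior to move during each test. The weights $u$ prevent it from timing its moves to avoid their cost. The next lemma is proved in Appendix C.1.

**Lemma 7 (Traps Force Regret).** *Assume (5). Suppose there is a $\lambda$-trap with $N$ tests and length $\tau$, where*
$$\lambda\ge2N+1/\rho+2\ln(2\tau). \tag{6}$$
*Then $\mathcal R_T^*\ge\gamma\rho N/16-1$ for every prior and all $T\ge\tau$.*

### 4.2 Construction of Traps

**Example 2 (A Single Test).** On $[-1,1]$, take $n\ge3\lambda/\rho$ copies of the entry $-\rho y$, followed by a test of $3n+1$ copies of $\rho y$. Condition (T1) is trivial. Before the test, the derivative of the cumulative loss is at most $-\frac34n\rho$. After the test it is at least $(3\cdot\frac34-\frac32)n\rho=\frac34n\rho$. Since $\frac38n\rho>\lambda$, the corresponding sets $K$ lie in $[\frac12,1]$ and $[-1,-\frac12]$. This is (T2).

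Simply repeating this example would take exponential time, because each test must outweigh all earlier losses. We instead use extra coordinates to hide the earlier losses.

**Lemma 8 (Masking).** *Suppose there is a $\lambda$-trap on $\mathcal W'$ with $N$ tests and length $\tau$, whose entries take values in $[-a',a']$. Let $a'<a''\le a$, and let $n\ge2\lambda/(a''-a')$ be an integer. Then there is a $\lambda$-trap on $\Sigma_b\times\mathcal W'$ with $bN$ tests and length $3b(n+\tau)$, whose entries take values in $[-a'',a'']$.*

**Proof.** Write points as $(x,v)$ and let $s_i(x)=a''(1-2x_i)$. The new script has phases $i=1,\ldots,b$, each with three parts:

1. $n$ copies of $s_i$;
2. the old script, with its tests, where each entry $(h,\ell)$ is replaced by $(\max\{s_i(x),h(v)\},\ \ell(v))$;
3. $2(n+\tau)$ copies of $-s_i$.

Only part 2 needs checking. Consider first a completed phase $j$. Let $A\le n+\tau$ be the total weight of its first two parts. Its total loss is at least
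$$A\,\phi(s_j)+2(n+\tau)\,\phi(-s_j),$$
with equality when $x_j=0$, because then $s_j=a''\ge h$. This expression is nonincreasing in $s_j$, since $\frac34\le\phi'\le\frac32$. Hence the loss of phase $j$ attains its minimum at every point with $x_j=0$, whatever $v$ is.

Now take any moment of part 2 of phase $i$, including its beginning and end. Let $L'(v)$ be the cumulative loss of the old script at the corresponding moment, and let $K'$ be its set of $\lambda$-approximate minimizers. The new cumulative loss satisfies
$$L(x,v)\ \ge\ \text{const}+\tfrac34n\big(s_i(x)+a''\big)+L'(v),$$
with equality at $x=e_i$. So every $(x,v)$ within $\lambda$ of the minimum has $v\in K'$ and
$$s_i(x)\le-a''+\frac{4\lambda}{3n}\le-a'.$$
At these points $\max\{s_i,h\}=h$ for every old entry. Conditions (T1) and (T2) are therefore inherited from the old script. ∎

Each application multiplies the number of tests by $b$ and the length by about $3b$. Theorem 5(a) follows by applying the lemma $m$ times. Part (b) uses a single layer of masks indexed by a planar grid. The details are in Appendix C.2.

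### 4.3 The Standard Learning Rate

For the uniform prior, Lemma 1 shows that a polylogarithmic $\lambda$ suffices on the domains above. A trap can then contain almost $T$ tests, which gives the following result, proved in Appendix C.3.

**Theorem 9 (Sample Complexity at $\eta=\alpha$).** *Let $P_1$ be uniform and $\eta=1$. On every domain, $\mathcal R_T^*\le B_T+7T/k$. Conversely, for each $\varepsilon\in(0,1)$ and all sufficiently large $T$, there is a domain of dimension $O_\varepsilon(\ln T)$ on which*
$$\mathcal R_T^*\ge T^{1-\varepsilon}/k-1\qquad\text{for all }k.$$

On this domain, EW with two samples has nearly linear regret at $\eta=1$. By Theorem 3, it has regret $O(\ln^2T)$ at $\eta=1/7$.

### 4.4 Regularized Leaders

For $k=1$ the proof uses no special property of the Kullback-Leibler divergence (see Appendix C.4).

**Corollary 10 (Any Regularizer).** *Let $\Omega$ be any function from distributions on $\mathcal W$ to $[0,\infty]$ with minimum $0$. Suppose the learner plays one sample from*
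$$P_t\in\arg\min_P\ \mathbb E_P[L_{t-1}]+\Omega(P),$$
*where the minima exist and ties are broken deterministically. Then the bounds of Theorem 5 hold with absolute constants.*

Taking $\Omega$ finite only on point masses gives Follow-the-Regularized-Leader with an arbitrary regularizer, including Follow-the-Leader. So the mode of the posterior cannot replace its mean either.

## 5. Discussion

The lower bounds concern EW on the true losses. On the quadratic surrogates of Van der Hoeven et al. (2018), the mean depends on $\eta$ and $\sigma^2$ only through their product, so the posterior can be shrunk to a point without changing the predictions. Corollary 10 shows that surrogates do more than simplify computation: without them, following a fixed regularized leader does not give logarithmic regret.

Several questions remain open. First, for $2\le k<\infty$ we have no polynomial lower bound exactly at the threshold, where Theorem 2 gives $O(T^{2/5})$. Second, we do not claim that the exponent $1/8$ in dimension three or the constant $1/7$ in Theorem 3 is optimal. Third, our lower bounds are for constant learning rates and general exp-concave losses. They do not determine the regret of a single sample for the portfolio loss itself.

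## Appendix A. Proof of Lemma 1 from Section 2

Let $\tilde L=L_t-\inf L_t$. The mix losses telescope, so
$$S_t=-\tfrac1\eta\ln\mathbb E_{P_1}[e^{-\eta\tilde L}]\ge0,\qquad \frac{\mathrm dP_{t+1}}{\mathrm dP_1}=e^{\eta(S_t-\tilde L)}.$$
Integrating this density over $\{\tilde L>\lambda\}$ gives the exponential bound. From $\mathrm{KL}(P_{t+1}\|P_1)\ge0$ we get $\mathbb E_{P_{t+1}}[\tilde L]\le S_t$, and Markov's inequality gives the other bound.

For (ii) we use the argument of Blum and Kalai (1999). Fix $v\in\mathcal W$ and $s\in(0,1)$. The set $(1-s)v+s\mathcal W$ has prior mass at least $e^{-A}s^d$. On this set, exp-concavity gives $e^{-\eta L_T}\ge(1-s)^{\eta T}e^{-\eta L_T(v)}$. Taking $s=d/(\eta T+d)$, so that $(1-s)^{\eta T}\ge e^{-d}$, and optimizing over $v$ proves the claim. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 2

Lemma 1(ii) applies with $A=D^2/(2\sigma^2)$. By (1), it remains to show that $\Delta_t\le\kappa^2\max\{3\kappa-\gamma,0\}$.

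For $w\sim P_t$, let $X=e^{-f_t(w)}/\mathbb E_{P_t}[e^{-f_t}]$, $\xi=X-1$ and $V=\mathbb E\xi^2$. Let $\bar\xi$ be the average of $k$ independent copies of $\xi$. Exp-concavity gives
$$\Delta_t\le-\mathbb E\ln(1+\bar\xi)+\tfrac1\eta\ln\mathbb EX^\eta.$$

For the first term, $-\ln(1+z)\le-z+z^2/2+R(z)$, where
$$R(z)=\int_{\min\{z,0\}}^0\frac{s^2}{1+s}\,\mathrm ds.$$
The function $R$ is convex, so $\mathbb ER(\bar\xi)\le\mathbb ER(\xi)$. It vanishes for $z\ge0$ and is at most $|z|^3/(3(1+z))$ for $z<0$.

For the second term, we use $\ln x\le x-1$. Since $x^\eta$ has nonpositive fourth derivative,
$$\frac{X^\eta-1}\eta\le\xi-\frac{1-\eta}2\xi^2+\frac{(1-\eta)(2-\eta)}6\xi^3.$$
With $g(x)=(x-1)^2/\min\{1,x\}$ and $Q=(\mathbb E\,g(X)^2)^{1/2}$, these bounds combine to
$$\Delta_t\le-\frac\gamma2V+\frac13\mathbb E\big[|\xi|\,g(X)\big]\le-\frac\gamma2V+\frac13\sqrt V\,Q. \tag{7}$$

Since $\|\nabla X\|_2\le GX$, inequality (3) gives $\operatorname{Var}\psi(X)\le\kappa^2\,\mathbb E[(X\psi'(X))^2]$ for continuously differentiable $\psi$. Taking $\psi(x)=x$ yields $V\le\kappa^2(1+V)$, so $\sqrt V\le1.01\kappa$.

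Checking $x\ge1$ and $x<1$ separately, we find
$$|Xg'(X)|\le2|\xi|+2g(X),\qquad g(X)\le\xi^2+|\xi|\,g(X).$$
Taking $\psi=g$ therefore gives
$$Q\le\mathbb E\,g(X)+\sqrt{\operatorname{Var}g(X)}\le V+\sqrt V\,Q+2\kappa(\sqrt V+Q)\le3.01\,\kappa(\sqrt V+Q).$$
Here $Q$ is finite because $f_t$ is bounded, so $Q\le4.5\,\kappa\sqrt V$. Substituting in (7) gives $\Delta_t\le\frac V2(3\kappa-\gamma)$. Since $V\le2\kappa^2$, the claim follows. ∎

### B.2 Proof of Lemma 4

Let $\theta=1/7$ and $Z=\ln(X/X')$. We compare $Z$ with a standard logistic variable $Z_0$, which is its distribution when $X$ is exponential.

The function $\Lambda(x)=-\ln\Pr(X>x)$ is convex and right-continuous, with $\Lambda(0)=0$. So $X$ has density $\Lambda'e^{-\Lambda}$, apart from a possible atom at the top of its support. For $r\ge1$, the event $X>rX'$ has probability zero when $X'$ is at this atom. A change of variables gives
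$$(1+r)\Pr(X>rX')=\int_0^\infty\Lambda'\Big(\frac v{1+r}\Big)\exp\Big(-\Lambda\Big(\frac v{1+r}\Big)-\Lambda\Big(\frac{rv}{1+r}\Big)\Big)\,\mathrm dv,$$
where the integrand is zero if the exponent is $-\infty$. As $r$ increases, the two arguments move apart while their sum stays equal to $v$. By convexity of $\Lambda$, both factors of the integrand are nonincreasing in $r$. Hence
$$q(z):=\frac{\Pr(|Z|>z)}{\Pr(|Z_0|>z)}=(1+e^z)\Pr(X>e^zX')$$
is nonincreasing on $[0,\infty)$, with $q(0)\le1$. In particular, $\mathbb EX^\theta\,\mathbb EX^{-\theta}=\mathbb E\cosh(\theta Z)$ is finite.

Since $(X+X')/2=\sqrt{XX'}\cosh(Z/2)$, the Cauchy-Schwarz inequality bounds the product in the lemma by
$$\mathbb E[\cosh(\theta Z)]\ \big(\mathbb E[\cosh(Z/2)^{-2\theta}]\big)^{1/2}.$$
The logarithm of this is at most $\mathbb E\psi(|Z|)$, where
$$\psi(z)=\cosh(\theta z)-1+\tfrac12\big(\cosh(z/2)^{-2\theta}-1\big).$$
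For $z>0$, the derivative $\psi'(z)$ has the sign of
$$2\cdot\frac{\sinh(\theta z)}z\cdot\frac z{\tanh(z/2)}\cdot\cosh(z/2)^{2\theta}-1,$$
which increases from $4\theta-1<0$ to infinity. So $\psi'$ changes sign once, from negative to positive, at some $z_0$. As $q$ is nonincreasing,
$$\mathbb E\psi(|Z|)=\int_0^\infty\psi'(z)\,q(z)\Pr(|Z_0|>z)\,\mathrm dz\le q(z_0)\,\mathbb E\psi(|Z_0|).$$
Finally, writing $Z_0=\ln\frac U{1-U}$ with $U$ uniform on $[0,1]$, we obtain
$$\mathbb E\cosh(\theta Z_0)=\frac{\pi\theta}{\sin\pi\theta}<1.035,\qquad \mathbb E\cosh(Z_0/2)^{-2\theta}=\frac{4^\theta\,\Gamma(1+\theta)^2}{\Gamma(2+2\theta)}<0.923 .$$
Thus $\mathbb E\psi(|Z_0|)<0.035-0.038<0$. ∎

## Appendix C. Proofs for Section 4

Throughout, $r=\phi(a)-\phi(-a)=\ln\frac{1+a}{1-a}$. It satisfies $r\le\gamma/8\le1/16$.

### C.1 Proof of Lemma 7

We may assume $\mathcal R_T^*\le\rho N$, since otherwise there is nothing to prove. Any prefix of the script can be padded with zero losses, so $\mathbb E[\mathcal R_t]\le\rho N$ for all $t\le\tau$ and all weights $u$.

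**Step 1: a single round.** Let $p_t=P_t(K_{t-1}^c)$ if $k\ge2$, and $p_t=0$ if $k=1$. We claim that
$$\Delta_t\ge\frac\gamma2\delta_t-2p_t-\rho^2\,\mathbf 1\{\text{round }t\text{ opens a test}\}. \tag{8}$$
For $k=1$ this holds because $\Delta_t=\delta_t\ge0$.

For $k\ge2$, let $H=h_t(w)$ with $w\sim P_t$, let $V=\operatorname{Var}H$, and let $\bar H$ be the average of $h_t$ over the $k$ samples, with $\bar H=\mathbb EH$ for $k=\infty$. Both $h_t(w_t)$ and $\bar H$ are at least $\ell_t(w_t)$, and (T1) gives $\mathbb E[\bar H-\ell_t(w_t)]\le2ap_t$. Therefore
$$\mathbb E\phi(h_t(w_t))\ge\mathbb E\phi(\bar H)-p_t. \tag{9}$$
The functions $\phi(s)$ and $s^2/(2(1-a)^2)-\phi(s)$ are convex on $[-a,a]$. Jensen's inequality for each of them gives
$$0\le J:=\mathbb E\phi(H)-\mathbb E\phi(\bar H)\le\frac{(1-1/k)V}{2(1-a)^2}.$$
Since the weight of the loss is at most $1$, it follows that $\Delta_t\ge\delta_t-J-p_t$.

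If round $t$ opens a test, then $J\le V\le\mathbb EH^2\le\rho^2+p_t$, and (8) follows.

Otherwise $f_t=\phi\circ h_t$. Let $\eta_0=\min\{\eta,2\}$, which still satisfies (5). For fixed $P_t$, the quantity $\delta_t$ is nondecreasing in $\eta$. At rate $\eta_0$, the tilted distributions in (2) have density at least $e^{-2r}$ with respect to $P_t$. Hence
$$\delta_t\ge\frac{\eta_0}2e^{-2r}\operatorname{Var}\phi(H)\ge\frac{\eta_0e^{-2r}V}{2(1+a)^2}.$$
So $J\le(1-\gamma)e^{4r}\delta_t\le(1-\gamma/2)\delta_t$, which proves (8).

**Step 2: concentration.** We show by induction that $p_t\le1/(2\tau)$ for all $t\le\tau$ and all weights. We have $p_1=0$ because $K_0=\mathcal W$. If the bound holds up to round $t$, then (1) and (8) give
$$S_t\le\rho N+1+\rho^2N\le2\rho N+1.$$
For $k\ge2$, condition (5) implies $\eta\ge1/2$. Lemma 1(i) and (6) then give $p_{t+1}\le e^{-(\lambda-S_t)/2}\le1/(2\tau)$. For $k=1$, $p_{t+1}=0$ by definition. This completes the induction. For every $k$, the other bound in Lemma 1(i) now gives
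$$P_{t+1}(K_t^c)\le S_t/\lambda\le\rho\qquad\text{for all }t\le\tau\text{ and all weights}. \tag{10}$$

**Step 3: the cost of a test.** Fix the weights of the first $j-1$ tests. Suppose the $j$-th test starts after round $s$ and consists of the loss $u_jf$ followed by $n$ copies of $f$. Define
$$\Psi(v)=-\tfrac1\eta\ln\mathbb E_{P_{s+1}}[e^{-\eta vf}].$$
This function is concave, and $\Psi'(v)$ is the posterior expectation of $f$ after total weight $v$ of the test. Applying (T2) and (10) with $u_j=0$ gives
$$\Psi'(0)-\Psi'(n)\ge\phi(\rho/2)-\phi(-\rho/2)-2r\rho\ge\rho/2. \tag{11}$$
For general $u_j$, the sum of $\delta_t$ over the test is
$$u_j\Psi'(0)+\sum_{i=0}^{n-1}\Psi'(u_j+i)-\Psi(u_j+n).$$
Its average over $u_j\in[0,1]$ equals
$$\tfrac12\Psi'(0)+\Psi(n)-\int_0^1\Psi(n+v)\,\mathrm dv\ \ge\ \tfrac12\big(\Psi'(0)-\Psi'(n)\big)\ \ge\ \frac\rho4,$$
where the first inequality is concavity. So some $u_j$ makes the sum at least $\rho/4$.

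We choose $u_1,\ldots,u_N$ in this way, one after another. These choices do not depend on the learner's samples. Since $S_\tau\ge0$ and $\delta_t\ge0$ in all other rounds, (1) and (8) yield
$$\mathbb E[\mathcal R_\tau]\ge N\Big(\frac{\gamma\rho}8-\rho^2\Big)-1\ge\frac{\gamma\rho N}{16}-1,$$
where the last step uses $\rho\le\gamma/20$. ∎

### C.2 Proof of Theorem 5

**Part (a).** Take $\rho=a/2$ and $n=\lceil6m\lambda/a\rceil$. Start from Example 2 and apply Lemma 8 $m$ times, increasing the bound on the entries by $a/(2m)$ each time. The lengths satisfy $\tau_0\le5n$ and $\tau_{j+1}+2n\le3b(\tau_j+2n)$. For every $\lambda\ge1$ we thus obtain a $\lambda$-trap on $\mathcal W_{m,b}$ with
$$N=b^m\text{ tests and length }\tau\le7n(3b)^m\le\frac{49}a\,m\lambda(3b)^m. \tag{12}$$
Set $\lambda=C_1N$. Since $m3^m\le N^3$, we have $\tau\le49C_1N^5/a$. So (6) holds once $C_1$ is large enough, depending only on $\gamma$. Lemma 7 gives the claim.

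**Part (b).** Write points as $(x,y)$ with $x\in[0,1]^2$. Divide the square into $N=q^2$ equal cells, and order their centres $z_1,\ldots,z_N$ so that consecutive cells are adjacent. Let $\rho=a/(4q)$ and $\lambda=C_1q^2$. Let $\tau_0=4\lceil3\lambda/\rho\rceil+1$ be the length of the trap in Example 2. Define
$$s_i(x)=a\|x-z_i\|_\infty-2\rho,\qquad U_i=\{x:\|x-z_i\|_\infty\le1/(4q)\}.$$
On $U_i$ we have $s_i\le-\rho$, and $s_j\ge\rho$ for all $j\ne i$.

The script has $N$ phases. Phase $i$ consists of *steering entries*, followed by the script of Example 2 with each entry $\ell$ replaced by $(\max\{s_i,\ell\},\ell)$.

The steering entries are $\pm\rho x_l$ for $l=1,2$. Fix an integer $n\ge32/a$ and let $M_i=(N+i)n$. For each coordinate $l$, we arrange that the total numbers $A_\pm$ of entries $\pm\rho x_l$ in phases $1,\ldots,i$ satisfy
$$A_++A_-=M_i,\qquad|A_--A_+-\rho M_iz_{i,l}|\le1.$$
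This is possible in phase 1. Each later phase adds $n$ entries per coordinate, while the target $\rho M_iz_{i,l}$ changes by at most $\rho(M_i/q+n)\le\rho n(2q+1)\le n-2$. So it remains possible.

The steering loss in coordinate $l$ is $A_+\phi(\rho x_l)+A_-\phi(-\rho x_l)$. Its minimizer is $x_l^*=(A_--A_+)/(\rho M_i)$, so
$$\|x^*-z_i\|_\infty\le\frac1{\rho M_i}\le\frac1{8q}.$$
Its second derivative is at least $M_i\rho^2/2\ge na^2/32$. There are at most $N\tau_0$ other losses, each $1$-Lipschitz in $x$ for the norm $\|\cdot\|_\infty$. Hence, from the end of the steering in phase $i$ to the end of that phase, the cumulative loss satisfies
$$L(x,y)-L(x^*,y)\ge\frac{na^2}{64}\zeta^2-N\tau_0\zeta,\qquad\zeta=\|x-x^*\|_\infty.$$
Choose $n=\lceil512q(N\tau_0+9q\lambda)/a^2\rceil$. Then the right-hand side exceeds $\lambda$ whenever $\zeta\ge1/(8q)$. So during this period $K_t\subseteq U_i\times[-1,1]$.

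On this set, the losses of earlier phases do not depend on $y$, and $\max\{s_i,\ell\}=\ell$ for the current ones. Thus $L$ is a function of $x$ plus the cumulative loss $L'(y)$ of Example 2. Every $(x,y)\in K_t$ therefore has $L'(y)\le\min L'+\lambda$, and (T1) and (T2) follow.

We have $\tau_0=O(C_1q^3)$ and $n=O(C_1q^6)$, so the length is $4Nn+N\tau_0=O(C_1q^8)$, with constants depending only on $\gamma$. Condition (6) holds for large enough $C_1$. Lemma 7 gives regret at least $\gamma aq/64-1$, and we take $q$ as large as $T$ permits. ∎

### C.3 Proof of Theorem 9

For the upper bound, $X=e^{-f_t(w)}$ lies in $[1/e,e]$. A second-order expansion of the logarithm gives
$$\Delta_t\le\ln\mathbb EX-\mathbb E\ln\bar X\le\frac{e^2\operatorname{Var}X}{2k}\le\frac{e^4}{8k}\le\frac7k.$$
Now apply (1) and Lemma 1(ii).

For the lower bound, use the trap (12) with $a=1/40$, $\rho=a/2$ and all weights $u_j=0$. Take $b=\lceil3^{2/\varepsilon}\rceil$ and $\lambda=B_T+\ln(T/\rho)$. Let $m$ be the largest integer for which the bound on the length in (12) is at most $T$. Then $d=O_\varepsilon(\ln T)$ and $\lambda=O_\varepsilon(\ln^2T)$, and
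$$N^{1+\varepsilon/2}\ge(3b)^m=\Omega_\varepsilon(T/\ln^3T). \tag{13}$$
By Lemma 1, $P_{t+1}(K_t^c)\le\rho/T$ for all $t$. Consequently (9) holds for all $k$ with $p_t$ replaced by $1/T$, and (11) holds too.

Rounds with zero loss have $\Delta_t=0$. In the other rounds, with $H$ and $V$ as in Appendix C.1, we have $m_t=\phi(\mathbb EH)$. Hence
$$\Delta_t\ge\mathbb E\phi(\bar H)-\phi(\mathbb EH)-\frac1T\ge\frac V{2k(1+a)^2}-\frac1T.$$
Also,
$$\mathbb E_{P_t}[f_t]-\mathbb E_{P_{t+1}}[f_t]=\frac{\operatorname{Cov}(\phi(H),H)}{1-\mathbb EH}\le\frac V{(1-a)^2}.$$
Over each test, the left-hand side telescopes to at least $\rho/2$, by (11). Summing over all rounds gives
$$\mathbb E[\mathcal R_T]\ge\frac{e^{-2r}\rho N}{4k}-1.$$
By (13), this is at least $T^{1-\varepsilon}/k-1$ for large $T$. ∎

### C.4 Proof of Corollary 10

Let $\Phi(L)=\min_P\{\mathbb E_P[L]+\Omega(P)\}$ and redefine $m_t=\Phi(L_t)-\Phi(L_{t-1})$. Then (1) still holds. For $k=1$ and $\gamma=1/2$, the proof of Lemma 7 uses only three further facts, all of which remain true.

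1. $\Delta_t=\delta_t\ge0$, because $P_t$ is a candidate in the minimum defining $\Phi(L_t)$.
2. $S_t\ge\mathbb E_{P_{t+1}}[L_t]-\min L_t\ge0$, because $\Omega\ge0$. With Markov's inequality this gives (10).
3. The function $\Psi(v)=\Phi(L_s+vf)-\Phi(L_s)$ is concave, and the expectation of $f$ under any minimizer at $v$ is a supergradient. It equals $\Psi'(v)$ for almost every $v$, so Step 3 applies with these supergradients in place of $\Psi'$.

The traps of Appendix C.2 do not depend on the algorithm, so both bounds of Theorem 5 follow. ∎
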